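\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\fR}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\roadmap}[1]{\par\noindent\textbf{Proof roadmap for Theorem~\ref{#1}.}}

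\title{Transduction Can Be Polynomially Easier Than Induction:\\
The Exact Worst-Case Value of Unlabeled Test Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that seeing the test features can improve the minimax rate of
learning, with no assumption on how the data are generated. For the squared
loss we construct a bounded convex class on which every inductive learner with
$m$ labels has worst-case excess risk $\Omega(m^{-1/4})$, while the
transductive minimax excess risk with $u$ test points is
$\Theta(m^{-1/3}+u^{-1/4})$. This establishes Vapnik's thesis, that
transduction can be easier than induction, in the distribution-free minimax
sense. We then determine the largest possible gain. For every bounded class, a
transductive rate $m^{-\beta}$ implies the inductive rate
$m^{-\beta/(1+\beta)}$ if $\beta\le1/3$, the rate $m^{-\beta/(2-2\beta)}$ if
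$1/3\le\beta<1/2$, and the same rate $m^{-\beta}$ if $1/2<\beta<1$. Our classes
attain these limits for every $\beta<1/2$, without logarithmic factors. We also
show that for $u\le m$ a local Rademacher complexity is the minimax risk of
every bounded convex class, up to universal constants, so the gain requires a
large test set. We give two applications. Unlabeled data can divide the
agnostic label complexity by a factor of order $1/\eps$, and by no more. The
same separation holds in classification under every smooth convex calibrated
margin loss.
\end{abstract}

\section{Introduction}
In transductive learning, $m$ labeled examples and $u$ unlabeled test points
are presented together, and only the labels of those test points have to be
predicted. Vapnik~\cite{vapnik} proposed the model with the thesis that this
task should be easier than induction, where a prediction rule is fixed before
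the test points are seen.

Generalization theory has so far pursued the more modest goal of parity between
the two models. Work on local complexities~\cite{bbm,tbk,yang-tlc} has led to
the recent theorem of Yang~\cite{yang}. Under a Bernstein condition, it shows
that an empirical risk minimizer $\hat f$ satisfies, with probability at least
$1-\delta$,
\begin{equation}\label{eq:yang}
\textsf{Excess Risk of }\hat f\ \lesssim\
\textsf{Local Fixed Points}+\frac{\log(3/\delta)}{\min\{u,m\}}.
\end{equation}
This has the form of the inductive bound, and \cite{yang} records the
expectation that transductive bounds tend to inductive ones as $u$ grows. The
estimator in \eqref{eq:yang}, however, never looks at the test features. The
question that motivated the model therefore remains: \emph{can a learner that
uses the test features have a better worst-case rate than every learner that
does not?}

The known evidence points to a negative answer. There is no gain in realizable
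binary classification~\cite{tlp}. For realizable learning with a bounded metric
loss, even knowledge of the whole feature distribution saves at most a
logarithmic factor~\cite{asilis25}. The known gains for ordinary prediction
losses either restrict the joint law of features and labels
\cite{singh,goepfert} or are measured on selected feature distributions
\cite{darnstaedt,golovnev}.

Our main result is that the answer is positive for agnostic regression. There
is a fixed bounded convex class, an $\ell_1$-ball over an explicit dictionary,
whose minimax excess risks over all full samples are
\begin{equation}\label{eq:headline}
\textsf{Induction}\ \asymp\ m^{-1/4}+u^{-1/4},\qquad
\textsf{Transduction}\ \asymp\ m^{-1/3}+u^{-1/4}.
\end{equation}
For $m\le u\le m^{4/3}$, the transductive learner has the rate that an
inductive learner would have with $u$ labels. In this range an unlabeled point
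is worth as much as a labeled one, up to a constant factor. The class satisfies
the assumptions behind \eqref{eq:yang}, and empirical risk minimization is
polynomially suboptimal on it. To our knowledge, \eqref{eq:headline} is the
first distribution-free separation of minimax rates in favor of transduction
for a standard loss.

Equation~\eqref{eq:headline} is the case $p=4$ of Theorem~\ref{thm:sep}.
Theorem~\ref{thm:limit} shows that the family of classes in that theorem is
extremal, and hence determines how much the test features can improve a
polynomial rate. Theorem~\ref{thm:local} shows that local complexity gives the
exact minimax risk when the test set is no larger than the training set.
Section~\ref{sec:app} treats semi-supervised learning and classification.
Appendix~\ref{app:related} discusses related work and the origin of the
techniques.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and let $\FF_q$ be the field with $q$ elements.
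The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The map
$\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$. For a set
$\cH$ of functions, $\operatorname{absconv}(\cH)$ consists of the finite sums
$\sum_h c_hh$ with $\sum_h|c_h|\le1$, including the empty sum. The constants in
$\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters fixed in the
relevant statement. They never depend on the sample sizes, the confidence level
or the data.

\section{Problem Setup of Transductive Learning}
We use the protocol and the excess risk of~\cite{yang}. The feature space $\cX$
is taken to be countable, to avoid questions of measurability. A class $\cF$ is
a nonempty set of functions $\cX\to[-1/2,1/2]$. A full sample is an arbitrary
sequence $((x_i,y_i))_{i=1}^n$ in $\cX\times[-1,1]$, where $n=m+u$, $m\ge2$ and
$u\ge1$. Features may repeat. The test set $Z$ is a uniformly random $u$-subset
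of $[n]$, and its complement is the training set. Put $N_{u,m}=\min\{u,m\}$.

Except in Section~\ref{sec:margin}, the loss is the squared loss. For
$S\subseteq[n]$ let $\cL_S(f)=|S|^{-1}\sum_{i\in S}(f(x_i)-y_i)^2$, and write
$\cL_n$, $\cL_m$ and $\cL_u$ for the full-sample, training and test losses. The
excess risk of predictions $\hat f$ is measured against the best function on
the test set:
\[
\cE(\hat f)=\cL_u(\hat f)-\inf_{f\in\cF}\cL_u(f).
\]

A \emph{transductive learner} receives all $n$ features and the training
labels, and predicts a value in $[-1,1]$ at each test index. An \emph{inductive
learner} receives only the $m$ training pairs and outputs a function
$\cX\to[-1,1]$. Both may be randomized, and neither has to output a member of
$\cF$. The minimax excess risks are
\[
\cT(m,u)=\inf_{\text{transductive}}\ \sup_{\text{full samples}}\E\,\cE(\hat f),
\qquad
\cI(m,u)=\inf_{\text{inductive}}\ \sup_{\text{full samples}}\E\,\cE(\hat f).
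\]
We put $\cT(m)=\inf_u\cT(m,u)$. We also use the classical inductive quantity
\[
\cI(m)=\inf_{\text{inductive}}\ \sup_P\Big(\E R_P(\hat f)-\inf_{f\in\cF}R_P(f)\Big),
\qquad R_P(f)=\E_P(f(X)-Y)^2,
\]
where the training pairs are i.i.d.\ from a law $P$ on $\cX\times[-1,1]$. Then
\begin{equation}\label{eq:trivial}
\cT(m,u)\le\cI(m,u),\qquad \cI(m)\le\cI(m,u).
\end{equation}
For the second inequality, draw the full sample i.i.d.\ from $P$ and use
$\E\inf_f\cL_u(f)\le\inf_fR_P(f)$.

\section{Summary of Main Results}
\subsection{Basic Definitions}
\begin{definition}[The classes $\cD_p$ and $\cF_p$]\label{def:class}
Fix $p>2$. For $j\ge1$ let $\gamma_j=2^{-j}$ and
$d_j=\lceil\gamma_j^{-p}\rceil$, and let $q_j$ be the power of two with
$4d_j/\gamma_j\le q_j<8d_j/\gamma_j$. The feature space is the disjoint union
of the planes $\FF_{q_j}^2$. A \emph{curve of level $j$} is the graph
$U\subset\FF_{q_j}^2$ of a polynomial of degree less than $d_j$ over
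$\FF_{q_j}$. Define
\[
\cD_p=\{\gamma_j\mathbf 1_U:\ j\ge1,\ U\text{ a curve of level }j\},\qquad
\cF_p=\operatorname{absconv}(\cD_p),\qquad
\beta_p=\min\Big\{\frac1{p-1},\frac2{p+2}\Big\}.
\]
\end{definition}
Note that $1/p<\beta_p<1/2$, and that $\beta_p=1/(p-1)$ exactly when $p\ge4$.
We use local Rademacher complexity in its offset form~\cite{lrs}, in which a
quadratic penalty takes the place of the fixed point.

\begin{definition}[Offset local complexity]
For $s>0$ and an integer $t\ge1$, let
\[
r_s(t)=\sup_{x_1,\dots,x_t\in\cX}\ \sup_{g\in\cF}\
\E\sup_{f\in\cF}\frac1t\sum_{i=1}^t
\Big[2s\sigma_i(f-g)(x_i)-(f-g)^2(x_i)\Big].
\]
\end{definition}

\subsection{Main Results}
Theorem~\ref{thm:sep} computes the inductive and transductive rates of $\cF_p$.
Theorem~\ref{thm:limit} converts a transductive rate into an inductive one for
an arbitrary class. Table~\ref{tab:main} combines them. There are two
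transitions, at $\beta=1/2$, where a polynomial gain first becomes possible,
and at $\beta=1/3$, where the saving in labels reaches its ceiling of order
$1/\eps$. Theorem~\ref{thm:local} covers the regime $u\le m$.

\begin{table}[h]
\caption{The largest advantage of transduction. The last column is the
corresponding ratio between the numbers of labels needed for excess risk
$\eps$.}
\label{tab:main}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Transductive rate $m^{-\beta}$ & Slowest inductive rate & Attained by & Ratio of labels\\
\hline
$0<\beta\le1/3$ & $m^{-\beta/(1+\beta)}$ & $\cF_p$, $p=1+1/\beta$ & $\eps^{-1}$\\
$1/3\le\beta<1/2$ & $m^{-\beta/(2-2\beta)}$ & $\cF_p$, $p=2/\beta-2$ & $\eps^{-(1/\beta-2)}$\\
$1/2<\beta<1$ & $m^{-\beta}$ & (no gain) & $1$\\
\hline
\end{tabular}
\end{table}

\section{Minimax Excess Risk of Transductive and Inductive Learning}
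\subsection{A Polynomial Separation}\label{sec:sep}
\begin{theorem}[Separation]\label{thm:sep}
Fix $p>2$, and let $\cF=\cF_p$ and $\beta=\beta_p$. For all $m$ and $u$,
\begin{gather}
\cI(m)\asymp m^{-1/p},\qquad \cI(m,u)\asymp m^{-1/p}+u^{-1/p},\label{eq:ind}\\
m^{-\beta}+u^{-1/p}\ \lesssim\ \cT(m,u)\ \lesssim\
m^{-\beta}+u^{-\beta/(1+\beta)}.\label{eq:trans}
\end{gather}
In particular, $\cT(m,u)\asymp m^{-\beta}$ whenever $u\ge m^{1+\beta}$. If
$p\ge4$, then
\[
\cT(m,u)\asymp m^{-1/(p-1)}+u^{-1/p}\qquad\text{for all }m,u.
\]
Moreover, put $k=\min\{\lfloor m/2\rfloor,\lfloor u^{1/(1+\beta)}\rfloor\}$.
On every full sample and for every $\delta\in(0,1)$, the learner below
satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
\cE(\hat f)\lesssim k^{-\beta}+\sqrt{\log(1/\delta)/k}.
\end{equation}
\end{theorem}

\noindent\textbf{The learner.} Put $\eps=k^{-\beta}$. Let $w_x$ be the fraction
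of the $n$ features that equal $x$. The test features enter only through these
frequencies.
\begin{enumerate}
\item \emph{Prune the dictionary without using labels.} For $\theta>0$ let
\begin{equation}\label{eq:kept}
\cK_\theta=\Big\{\gamma_j\mathbf 1_U\in\cD_p:\ \gamma_j>\theta\ \text{ or }\
\sum_{x\in U}\sqrt{w_x}>\sqrt{2d_j}\Big\}.
\end{equation}
This set is finite. Put $\cG=\operatorname{absconv}(\cK_{\sqrt\eps})$.
\item \emph{Form shrunken local averages.} Choose a uniformly random $k$-subset
$A$ of the training set, and let $B$ be the rest of the training set. For
$g\in\cG$ and $w_x>0$, put
\[
\hat\eta(x)=\frac1{kw_x}\sum_{i\in A:\,x_i=x}y_i,\qquad
a_x=\min\{1,\sqrt{\eps kw_x}\},\qquad
\hat f_g(x)=\operatorname{clip}\big((1-a_x)g(x)+a_x\hat\eta(x)\big).
\]
\item \emph{Validate.} Output $\hat f=\hat f_{\hat g}$, where $\hat g$
minimizes $\cL_B(\hat f_g)$ over $g\in\cG$.
\end{enumerate}

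\roadmap{thm:sep}
For the inductive lower bound, positive examples lie on one random curve and
negative examples on another. If the degree bound exceeds $m$, the training
sample says almost nothing about which curve contains a new point.

A transductive learner can recover those two curves from the features. The
difficulty is that it must succeed on \emph{every} full sample, including those
whose features reveal nothing. The statistic $\sum_{x\in U}\sqrt{w_x}$ gives a
dichotomy. Only $O(1/\gamma_j)$ curves of level $j$ can make it large, by a
list-decoding bound, so few labels are needed to choose among them. If it is
small, the mass of $U$ sits on few distinct features, and the shrunken averages
gain almost as much as any fit along $U$ could. The shrinkage $a_x$ is chosen so
that the variance is at most $\eps$ at every feature and the bias is controlled
by exactly this statistic.

\subsection{The Largest Possible Advantage}
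\begin{theorem}[Limits of the gain]\label{thm:limit}
Let $\cF$ be any class. Fix $K>0$ and $\beta\in(0,1)$, and suppose that
$\cT(m)\le Km^{-\beta}$ for all $m\ge2$. Then
\[
\cI(m)\lesssim
\begin{cases}
m^{-\beta/(1+\beta)},&0<\beta\le1/3,\\
m^{-\beta/(2-2\beta)},&1/3\le\beta<1/2,\\
m^{-1/2}\log m,&\beta=1/2,\\
m^{-\beta},&1/2<\beta<1.
\end{cases}
\]
For every $\beta<1/2$ there is a convex class with $\cT(m)\asymp m^{-\beta}$
for which this bound is attained up to a constant factor.
\end{theorem}

\roadmap{thm:limit}
An inductive learner can simulate a transductive one by resampling its own data
together with the query point. The simulation fails only when it needs the
label of the query, and this gives the first case. For the other cases, Fano's
inequality turns the transductive rate into a bound on the metric entropy of
$\cF$, to which a known inductive bound applies.

\subsection{Local Complexity Is Exact for Small Test Sets}
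\begin{theorem}[Two-sided local-complexity bound]\label{thm:local}
For every class $\cF$ and all $m,u$,
\begin{equation}\label{eq:local}
2\,r_{1/12}(u)\ \le\ \cT(m,u)\ \le\ \cI(m,u)\ \le\ \tfrac12\,r_5(N_{u,m}).
\end{equation}
If $\cF$ is convex and $u\le m$, the four quantities are within a factor $900$
of one another.
\end{theorem}

\roadmap{thm:local}
The lower bound adds independent signs to a function $g\in\cF$. The learner
cannot predict the test signs, while the best function on the test set can fit
them. The upper bound averages a $Q$-aggregation estimator over random halves
of the sample, which gives a leave-one-out inequality.

\medskip
No Bernstein condition is needed in \eqref{eq:local}. For $u>m$ the inequality
places the transductive risk between the local complexities at sizes $u$ and
$m$. Bounds such as \eqref{eq:yang} correspond to the upper end. By
Theorem~\ref{thm:sep} and its proof, the class $\cF_p$ with $p\ge4$ stays at
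the lower end for all $u\le m^{p/(p-1)}$.

\section{Applications}\label{sec:app}
\subsection{Distribution-Free Semi-Supervised Learning}
A semi-supervised learner receives i.i.d.\ labeled pairs from $P$ and
independent unlabeled features from the same law. It must output a function on
all of $\cX$. We say that a learner has \emph{accuracy $\eps$} if
$\E R_P(\hat f)-\inf_{\cF}R_P\le\eps$ for every $P$.

\begin{corollary}[The value of unlabeled data]\label{cor:ssl}
(i) Fix $p\ge4$. On $\cF_p$, as $\eps\to0$, accuracy $\eps$ requires
$\Theta(\eps^{-p})$ labels without unlabeled data. It is achieved with
$O(\eps^{-(p-1)})$ labels and $O(\eps^{-p})$ unlabeled points.

(ii) On any class, if $m$ labels and some number of unlabeled points give
accuracy $\eps\in(0,1]$, then $\lceil m/\eps\rceil$ labels alone give accuracy
$2\eps$.
\end{corollary}

Both counts in (i) are optimal in order. The number of labels is optimal by
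(ii). The total number of points is optimal because a supervised learner may
discard labels.

\subsection{Classification with Margin Losses}\label{sec:margin}
Now let the labels lie in $\{-1,1\}$, and let a prediction $a\in[-1,1]$ incur
the loss $\psi(ya)$. The minimax risks are defined as before with this loss.

\begin{theorem}[Separation for margin losses]\label{thm:margin}
Fix $p\ge6$ and a convex function $\psi\in C^2[-1,1]$ with $\psi'(0)<0$. For
the class $\cD_p$ and all $u\ge m^{p/(p-1)}$,
\[
\cI(m)\asymp\cI(m,u)\asymp m^{-1/p},\qquad \cT(m,u)\asymp m^{-1/(p-1)}.
\]
\end{theorem}

\roadmap{thm:margin}
We prune as before, with threshold $\eps^{3/4}$. The discarded functions are so
small that the loss may be linearized at zero, and one shrunken local average
competes with all of them.

\medskip
The theorem covers the logistic and exponential losses, and the hinge loss,
which is affine on $[-1,1]$. It also covers $\psi(z)=(1-z)/2$, the
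misclassification probability of a randomized classifier with mean output $a$.

\section{Conclusion}
The test features can improve distribution-free minimax rates. For bounded
regression, a polynomial improvement is possible at every rate $m^{-\beta}$
with $\beta<1/2$ and at none with $1/2\le\beta<1$, and we have determined its
largest size. When the test set is no larger than the training set, local
complexity gives the minimax risk of every bounded convex class, and an
inductive learner attains it.

\appendix

\section{Mathematical Tools}
The following known results are used without proof. For a class $\cH$ on $\cX$,
put
\[
\fR_s(\cH)=\sup_{x_1,\dots,x_s}\E\sup_{h\in\cH}
\Big|\frac1s\sum_{i=1}^s\sigma_ih(x_i)\Big|.
\]
This quantity is subadditive over unions and is unchanged when $\cH$ is
replaced by $\operatorname{absconv}(\cH)$. For a class of indicators of VC
dimension at most $d$ it is $O(\sqrt{d/s})$. For a class of $L$ indicators it
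is at most $\sqrt{2\log(2L)/s}$. See~\cite{dl} for both bounds.

\begin{theorem}[Contraction with a penalty~\cite{lt,mz}]\label{tool:contr}
Let $a_1,\dots,a_t$ and $V$ be bounded real functions on a set $\Theta$, and
let $\phi_i$ be $\Lambda_i$-Lipschitz on the range of $a_i$. Then
\[
\E\sup_{\theta\in\Theta}\Big[\sum_i\sigma_i\phi_i(a_i(\theta))-V(\theta)\Big]
\le\E\sup_{\theta\in\Theta}\Big[\sum_i\sigma_i\Lambda_ia_i(\theta)-V(\theta)\Big].
\]
\end{theorem}

\begin{theorem}[Sampling without replacement]\label{tool:dev}
Let $S$ be a uniformly random $s$-subset of a finite index set $I$ with
features $(x_i)_{i\in I}$.

(a) Let each $\ell_i$ be $\Lambda$-Lipschitz on an interval containing $0$ and
the values of $\cH$, with $|\ell_i(0)|\le\Lambda$. Then
\[
\E\sup_{h\in\cH}\Big|\frac1s\sum_{i\in S}\ell_i(h(x_i))
-\frac1{|I|}\sum_{i\in I}\ell_i(h(x_i))\Big|
\le\Lambda\big(4\fR_s(\cH)+s^{-1/2}\big).
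\]
The same bound holds for the deviation of an i.i.d.\ sample of size $s$ from
its mean.

(b) If $\Phi(S)$ changes by at most $c$ when one element of $S$ is replaced,
then $\Phi\le\E\Phi+c\sqrt{2s\log(1/\delta)}$ with probability at least
$1-\delta$.
\end{theorem}
Part (a) combines Hoeffding's comparison principle~\cite{hoeffding,tbk} with
symmetrization and contraction~\cite{lt}. Part (b) is the bounded-differences
inequality for sampling without replacement~\cite{ep}.

\begin{theorem}[{Entropy bound for inductive learning~\cite{rst}}]\label{tool:rst}
Suppose that for some $C,p>0$, every finitely supported probability measure
$\mu$ and every $r>0$, the logarithm of the $L_2(\mu)$ covering number of $\cF$
at radius $r$ is at most $Cr^{-p}$. Then, up to a constant depending on $C$ and
$p$, $\cI(m)$ is at most $m^{-2/(2+p)}$ if $p<2$, at most $m^{-1/2}\log m$ if
$p=2$, and at most $m^{-1/p}$ if $p>2$.
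\end{theorem}

We also use two facts from information theory~\cite{massart}. By Fano's
inequality, if $M$ equally likely laws have pairwise Kullback--Leibler
divergences at most $\kappa$, every test errs with probability at least
$1-(\kappa+\log2)/\log M$. By the Varshamov--Gilbert bound, $\{-1,1\}^d$
contains at least $e^{d/8}$ vectors at pairwise Hamming distance at least
$d/4$.

\section{Detailed Proofs}
We first prove two lemmas for general classes and then record the properties of
the curves. The theorems follow in their order of appearance. The proof of
Theorem~\ref{thm:sep} uses the lower bound in Theorem~\ref{thm:local}, whose
proof is independent of the others.

\subsection{Two Lower Bounds for Transductive Learning}
\begin{lemma}[Simulation]\label{lem:sim}
For every class and all $m,u,t$,
\[
\cI(t)\le\cT(m,u)+\frac m{t+1}.
\]
For the losses of Section~\ref{sec:margin}, the same holds with the last term
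multiplied by $\max\psi-\min\psi$.
\end{lemma}
\begin{proof}
Take a transductive learner whose expected excess risk is at most $\tau$ on
every full sample. Fix examples $z_l=(x_l,y_l)$ for $l\in[t+1]$. Draw
$J_1,\dots,J_n$ independently and uniformly from $[t+1]$, and run the learner
on the full sample $(z_{J_i})_{i\le n}$ with a random split. Pick a uniformly
random test position. Let $J$ be the index drawn at that position and $\hat y$
the prediction there. Let $G$ be the event that $J$ is not drawn at any
training position. Then $J$ is uniform and $\Pr[G^c]\le m/(t+1)$.

Put $\hat y_l=\E[\hat y\mathbf 1_G\mid J=l]$. This number does not depend on
$y_l$. It is one and the same function of $x_l$ and of the multiset of the
other $t$ examples for every $l$, so it defines an inductive learner.
Predicting $0$ costs at most $1$. Hence Jensen's inequality gives
\[
\frac1{t+1}\sum_l(\hat y_l-y_l)^2\le\E(\hat y-y_J)^2+\Pr[G^c]
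\le\inf_{f\in\cF}\frac1{t+1}\sum_l(f(x_l)-y_l)^2+\tau+\frac m{t+1}.
\]
Now let the $z_l$ be i.i.d.\ from $P$. The left side has mean equal to the
expected risk of the inductive learner, and the infimum has mean at most
$\inf_fR_P(f)$. For a margin loss, replacing a prediction by $0$ costs at most
$\max\psi-\min\psi$, and the rest is unchanged.
\end{proof}

\begin{lemma}[Local packings]\label{lem:fano}
Let $\mu$ be a finitely supported probability measure. Suppose that
$f_1,\dots,f_M\in\cF$ have pairwise $L_2(\mu)$ distances in $[r,4r]$, and that
$\log M\ge44mr^2+2$. Then $\cT(m)\ge r^2/8$.
\end{lemma}
\begin{proof}
Fix $u$ and a transductive learner. Let $J$ be uniform on $[M]$. Draw the full
sample i.i.d., with $X\sim\mu$ and with $Y\in\{-1,1\}$ of conditional mean
$f_J(X)$. Pick a uniformly random test index. Given the split, this index, the
other features, the training labels and the learner's randomness, the
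prediction is a function $\hat f$ of the feature at the chosen index. Therefore
\[
\E\,\cE(\hat f)\ge\E\big[\cL_u(\hat f)-\cL_u(f_J)\big]
=\E\|\hat f-f_J\|_{L_2(\mu)}^2.
\]
The function $\hat f$ depends on $J$ only through the $m$ training labels. The
divergence between sign variables with means $a,b\in[-1/2,1/2]$ is at most
$(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. The pairwise divergences of the
observations are thus at most $22mr^2$. By Fano's inequality, the $f_l$ nearest
to $\hat f$ differs from $f_J$ with probability at least $1/2$. On that event
$\|\hat f-f_J\|_{L_2(\mu)}\ge r/2$.
\end{proof}

\subsection{Properties of the Curves}
A curve of level $j$ has $q_j$ points, and two distinct curves of that level
share fewer than $d_j$ points. The curves of level $j$ therefore have VC
dimension at most $d_j$: if $d_j+1$ points were shattered, two distinct curves
would contain the same $d_j$ of them. Since $d_j\le2\gamma_j^{-p}$ and $p>2$,
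summing two geometric series gives
\begin{equation}\label{eq:radF}
\fR_s(\cF_p)=\fR_s(\cD_p)\lesssim
\sum_{j\ge1}\min\big\{\gamma_j,\ \gamma_j^{1-p/2}s^{-1/2}\big\}\lesssim s^{-1/p}.
\end{equation}

\begin{lemma}[Pruning]\label{lem:prune}
Let $w$ be any finitely supported probability vector on $\cX$, and let
$\cK_\theta$ be as in \eqref{eq:kept} with $0<\theta\le1$.

(a) For every $s\ge1$, $\fR_s(\cK_\theta)\lesssim\theta^{1-p/2}s^{-1/2}$.

(b) Let $k\ge1$, $\eps=k^{-\beta_p}$ and $\theta\le\sqrt\eps$. If
$\gamma_j\mathbf 1_U\in\cD_p\setminus\cK_\theta$ and $\gamma_j\ge\eps$, then
\[
\frac{\gamma_j^2}{\sqrt{\eps k}}\sum_{x\in U}\sqrt{w_x}\le2\eps.
\]
\end{lemma}
\begin{proof}
(a) Suppose that $L\ge1$ distinct curves $U_1,\dots,U_L$ of level $j$ each
satisfy $\sum_{x\in U_l}\sqrt{w_x}>\sqrt{2d_j}$. Put
$c(x)=\sum_l\mathbf 1_{U_l}(x)$. By the Cauchy--Schwarz inequality and
$\sum_xw_x=1$,
\[
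2d_jL^2<\Big(\sum_x\sqrt{w_x}\,c(x)\Big)^2\le\sum_xc(x)^2
=\sum_{l,l'}|U_l\cap U_{l'}|\le Lq_j+L^2d_j.
\]
Hence $L<q_j/d_j<8/\gamma_j$. Use the VC bound on the levels with
$\gamma_j>\theta$ and the bound for finite classes on the others. This gives
\[
\fR_s(\cK_\theta)\lesssim\sum_{j:\,\gamma_j>\theta}\frac{\gamma_j^{1-p/2}}{\sqrt s}
+\sum_{j\ge1}\gamma_j\sqrt{\frac{\log(16/\gamma_j)}s}
\lesssim\frac{\theta^{1-p/2}}{\sqrt s}.
\]

(b) The left side is at most
$\gamma_j^2\sqrt{2d_j/(\eps k)}\le2\gamma_j^{2-p/2}/\sqrt{\eps k}$. This is
monotone in $\gamma_j\in[\eps,\sqrt\eps]$, so it suffices to check the two
endpoints. The definition of $\beta_p$ gives both $\eps k\ge\eps^{2-p}$ and
$\eps k\ge\eps^{-p/2}$. The first bounds the value at $\eps$ by $2\eps$, and
the second bounds the value at $\sqrt\eps$ by $2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}
\begin{proof}
\textit{Proof outline.} Steps 1 and 2 show that one of the candidates
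$\hat f_g$ competes with $\cF_p$ on the full sample. Step 3 transfers this to
the test set. Step 4 treats inductive learners, and Step 5 proves the
transductive lower bounds.

\step{Step 1. Decompose the comparator.}
Fix the full sample. Sums over $x$ below run over the features with $w_x>0$.
Let $\eta(x)$ be the average of the full-sample labels at $x$. For any
functions $f$ and $f'$,
\begin{equation}\label{eq:eta}
\cL_n(f)-\cL_n(f')=\sum_xw_x\big[(f-\eta)^2-(f'-\eta)^2\big](x).
\end{equation}
Only finitely many elements of $\cD_p$ are nonzero on the sample. Hence $\cL_n$
has a minimizer $f^*=\sum_\varphi c_\varphi\varphi$ in $\cF_p$, with
$\sum_\varphi|c_\varphi|\le1$. Write $f^*=g+h+e$, where $g$ collects the terms
in $\cK_{\sqrt\eps}$, $h$ collects the remaining terms with
$\gamma_j\ge\eps$, and $e$ collects the rest. This decomposition does not
depend on the split. We have $g\in\cG$ and $|e|\le\eps$, so
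\begin{equation}\label{eq:e}
\cL_n(g+h)\le\cL_n(f^*)+3\eps.
\end{equation}
By Jensen's inequality, $h^2\le\sum|c_\varphi|\varphi^2$, with the sum over the
terms of $h$. Lemma~\ref{lem:prune}(b) therefore gives
\begin{equation}\label{eq:h}
\frac1{\sqrt{\eps k}}\sum_x\sqrt{w_x}\,h^2(x)\le2\eps.
\end{equation}

\step{Step 2. The local averages make up for $h$.}
The set $A$ is a uniformly random $k$-subset of $[n]$, so
$\E\hat\eta(x)=\eta(x)$. The variance of a sum under sampling without
replacement is at most its variance with replacement, so
$\operatorname{Var}\hat\eta(x)\le1/(kw_x)$. Thus
$a_x^2\operatorname{Var}\hat\eta(x)\le\eps$. Clipping does not increase the
distance to $\eta(x)$, and hence
\[
\E(\hat f_g-\eta)^2(x)\le(1-a_x)^2(g-\eta)^2(x)+\eps.
\]
We claim that
\[
(1-a_x)^2(g-\eta)^2(x)\le(g+h-\eta)^2(x)+\frac{h^2(x)}{\sqrt{\eps kw_x}}.
\]
If $a_x=1$, the left side vanishes. Otherwise $a_x=\sqrt{\eps kw_x}\in(0,1)$,
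and the claim follows from $(b-c)^2\le b^2/(1-a_x)+c^2/a_x$ with
$b=(g+h-\eta)(x)$ and $c=h(x)$. Multiply by $w_x$, sum over $x$, and use
\eqref{eq:eta}--\eqref{eq:h}. The result is
\begin{equation}\label{eq:pop}
\E\cL_n(\hat f_g)\le\cL_n(f^*)+6\eps.
\end{equation}

\step{Step 3. Pass to the test set.}
Let $A^c=[n]\setminus A$. Since $n\ge u\ge k^{1+\beta}$, every function $f$
with values in $[-1,1]$ satisfies
$|\cL_{A^c}(f)-\cL_n(f)|\le4k/n\le4\eps$. For $S\in\{B,Z\}$, define
\[
\Delta_S=\sup_{g'\in\cG}\big|\cL_S(\hat f_{g'})-\cL_{A^c}(\hat f_{g'})\big|,
\qquad
\Delta=\sup_{f\in\cF_p}|\cL_u(f)-\cL_n(f)|.
\]
We have $\cL_B(\hat f)\le\cL_B(\hat f_g)$ and
$\inf_f\cL_u(f)\ge\cL_n(f^*)-\Delta$. Consequently,
\begin{equation}\label{eq:chain}
\cE(\hat f)\le\big[\cL_n(\hat f_g)-\cL_n(f^*)\big]
+4\eps+\Delta_Z+2\Delta_B+\Delta.
\end{equation}
Given $A$, each of $B$ and $Z$ is a uniformly random subset of $A^c$ of size at
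least $k$. The loss of $\hat f_{g'}$ at index $i$ is a $4$-Lipschitz function
of $g'(x_i)$ with values in $[0,4]$. By Theorem~\ref{tool:dev}(a),
Lemma~\ref{lem:prune}(a) and $k\ge\eps^{-(p+2)/2}$,
\[
\E[\Delta_S\mid A]\lesssim\eps^{1/2-p/4}k^{-1/2}\le\eps.
\]
Since $\beta/(1+\beta)\le1/p$, \eqref{eq:radF} gives
$\E\Delta\lesssim u^{-1/p}\le u^{-\beta/(1+\beta)}\le\eps$. Together with
\eqref{eq:pop}, this proves
\[
\E\,\cE(\hat f)\lesssim\eps\lesssim m^{-\beta}+u^{-\beta/(1+\beta)},
\]
which is the upper bound in \eqref{eq:trans}.

For \eqref{eq:hp}, note that replacing one element of the relevant set changes
each of $\Delta_Z$, $\Delta_B$ and $\Delta$ by at most $4/k$. Removing from $A$
or adding to $A$ an index with feature $x$ changes $\hat f_g$ only at $x$, by
at most $1/(kw_x)$. So a replacement in $A$ changes $\cL_n(\hat f_g)$ by at
most $8/k$. Apply Theorem~\ref{tool:dev}(b) with $\delta/4$ to these four
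variables, conditionally on $A$ for $\Delta_Z$ and $\Delta_B$. Since
$k^{-1/2}\le\eps$, \eqref{eq:chain} yields \eqref{eq:hp}.

\step{Step 4. Inductive learners.}
An empirical risk minimizer has excess risk at most
$2\sup_{\cF_p}|\cL_m-\cL_n|+2\Delta$. In the i.i.d.\ model its excess risk is
at most $2\sup_{\cF_p}|\cL_m-R_P|$. Theorem~\ref{tool:dev}(a) and
\eqref{eq:radF} give the upper bounds in \eqref{eq:ind}.

For the lower bound, take the first level with $d_j\ge m+1$ and drop the
subscript $j$. Then $\gamma\ge m^{-1/p}/2$, $m/q\le\gamma/4$ and $q\ge8$. Let
$Q_+$ and $Q_-$ be independent uniformly random polynomials of degree less than
$d$ over $\FF_q$. Given them, let $P$ be the law of $(X,Y)$, where $Y$ is a
uniform sign, $T$ is uniform on $\FF_q$ and independent of $Y$, and
\[
X=(T,Q_Y(T)).
\]
Consider $m$ training examples and one further example $(X,Y)$. With
probability at least $1-m/q$, the abscissa $T$ differs from all training
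abscissas. The values of $Q_+$, and those of $Q_-$, at any $m+1$ distinct
points are independent and uniform. On that event, therefore, $Q_Y(T)$ is
uniform given $T$, $Y$ and the training sample. It follows that $Y$ is a
uniform sign given $X$ and the training sample, and any prediction has
conditional expected loss at least $1$. Averaging over $Q_\pm$, every inductive
learner has
\[
\E R_P(\hat f)\ge1-\gamma/4.
\]
Let $U$ be the graph of $Q_+$. Then $X\in U$ always when $Y=1$, and with
probability $1/q$ when $Y=-1$. Using $\gamma\le1/2$ and $q\ge8$,
\[
\E R_P(\gamma\mathbf 1_U)
=1-\gamma\Big(1-\frac1q\Big)+\frac{\gamma^2}2\Big(1+\frac1q\Big)\le1-\frac\gamma2.
\]
Hence $\cI(m)\ge\gamma/4\ge m^{-1/p}/8$. The lower bound on $\cI(m,u)$ follows
from this, \eqref{eq:trivial} and Step 5.

\step{Step 5. Transductive lower bounds.}
By Lemma~\ref{lem:sim} and Step 4, $\cT(m,u)\ge t^{-1/p}/8-m/t$ for every
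$t\ge2$. The choice $t=\lceil(16m)^{p/(p-1)}\rceil$ gives
$\cT(m,u)\gtrsim m^{-1/(p-1)}$.

For the other two bounds, fix a level $j$ and a set $W$ of $d_j$ points of the
form $(t,0)$. By interpolation, every subset of $W$ is the trace of a curve on
$W$. Taking half the difference of two dictionary elements, and then convex
combinations, we see that the restrictions of $\cF_p$ to $W$ contain the cube
$[-\gamma_j/2,\gamma_j/2]^W$.

Take the first level with $\gamma_j\le(1024m)^{-1/(p+2)}$, and let $\mu$ be
uniform on $W$. The Varshamov--Gilbert bound gives at least $e^{d_j/8}$
vertices of the cube with pairwise $L_2(\mu)$ distances in
$[\gamma_j/2,\gamma_j]$. Here $d_j\ge\max\{1024m\gamma_j^2,32\}$, so
$d_j/8\ge11m\gamma_j^2+2$. Lemma~\ref{lem:fano} with $r=\gamma_j/2$ gives
$\cT(m,u)\gtrsim m^{-2/(p+2)}$.

Finally, take the first level with $d_j\ge u$. In the definition of
$r_{1/12}(u)$, use $u$ distinct points of $W$, the center $0$, and a function
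with values $\sigma_i\gamma_j/6$. This gives
$r_{1/12}(u)\ge(\gamma_j-\gamma_j^2)/36\gtrsim u^{-1/p}$. The lower bound in
Theorem~\ref{thm:local} completes the proof of \eqref{eq:trans}.

The two special cases in the theorem follow, because
$u^{-\beta/(1+\beta)}\le m^{-\beta}$ for $u\ge m^{1+\beta}$, and
$\beta/(1+\beta)=1/p$ for $p\ge4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
Lemma~\ref{lem:sim} gives $\cI(t)\le Km^{-\beta}+m/t$. The choice
$m=\lceil t^{1/(1+\beta)}\rceil$ proves the first case.

For the other cases, put $p=2/\beta-2>0$ and fix a finitely supported $\mu$.
For $r\in(0,1]$, let $m=\max\{2,\lceil(16K/r^2)^{1/\beta}\rceil\}$, so that
$\cT(m)<r^2/8$. By Lemma~\ref{lem:fano}, an $r$-separated subset of $\cF$
inside an $L_2(\mu)$ ball of radius $2r$ has logarithmic size at most
$44mr^2+2\lesssim r^{-p}$. A maximal such subset covers the part of $\cF$ in
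that ball at radius $r$. The logarithmic covering numbers $H(r)$ of $\cF$ thus
satisfy $H(r)\le H(2r)+Cr^{-p}$, where $C$ depends only on $K$ and $\beta$.
Also $H(r)=0$ for $r\ge1$. Summing over dyadic radii gives
$H(r)\lesssim r^{-p}$. Theorem~\ref{tool:rst} now gives the remaining cases,
because $2/(2+p)=\beta$ and $1/p=\beta/(2-2\beta)$.

For sharpness, take $\cF_p$ with $p=1+1/\beta\ge4$ if $\beta\le1/3$, and with
$p=2/\beta-2\in(2,4]$ if $1/3\le\beta<1/2$. In both cases $\beta_p=\beta$, and
Theorem~\ref{thm:sep} gives $\cT(m)\asymp m^{-\beta}$ and
$\cI(m)\asymp m^{-1/p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
\textit{Proof outline.} Step 1 proves the lower bound. Step 2 proves a
leave-one-out inequality, and Step 3 applies it to a random subsample.

\step{Step 1. The lower bound.}
Fix $x_1,\dots,x_u$ and $g\in\cF$. Form a full sample in which the $i$th point
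has $\lfloor n/u\rfloor$ or $\lceil n/u\rceil$ copies. Give each copy the label
$g(x_i)+\xi/2$, with its own independent uniform sign $\xi$. Every learner has
expected test loss at least $1/4$.

Let $M_i$ be the number of copies of the $i$th point in the test set, and let
$S_i$ be the sum of their signs. Writing $h_i=(f-g)(x_i)$ and expanding the
squares,
\[
u\,\E\,\cE(\hat f)\ge\E\sup_{f\in\cF}\sum_{i=1}^u\big(S_ih_i-M_ih_i^2\big).
\]
We have $\E M_i\in[1/2,2]$ and
$\E|S_i|\ge\Pr[M_i\ge1]\ge1-e^{-\E M_i}\ge1/3$. By symmetry we may write
$S_i=\sigma_i|S_i|$, with the signs $\sigma_i$ independent of all the pairs
$(M_l,|S_l|)$. Jensen's inequality given the signs, followed by
Theorem~\ref{tool:contr}, bounds the right side from below by
\[
\E\sup_f\sum_i\big(\sigma_i\,\E|S_i|\,h_i-2h_i^2\big)
\ge2\,\E\sup_f\sum_i\big(\tfrac16\sigma_ih_i-h_i^2\big).
\]
Taking the supremum over the points and over $g$ gives
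$\cT(m,u)\ge2r_{1/12}(u)$.

\step{Step 2. A leave-one-out inequality.}
Fix $t$ examples. Let $F\subset\mathbb R^t$ be the closure of the set of
evaluation vectors of $\cF$, and let $y$ be the label vector. For a probability
measure $\rho$ on $F$, let $f_\rho$ be its mean. Given signs $\sigma$, put
$v_i=(1-\sigma_i)y_i$, and let $\hat\rho$ minimize
\[
Q(\rho)=\tfrac12\|f_\rho\|^2+\tfrac12\E_{f\sim\rho}\|f\|^2-2\langle v,f_\rho\rangle.
\]
A minimizer exists by compactness. Its mean $b=f_{\hat\rho}$ is unique by strict
convexity, so $b$ is equivariant under permutations of the coordinates. Define
$\hat y_i=\E[b_i\mid\sigma_i=1]$. This does not depend on $y_i$. It is
therefore the prediction at $x_i$ of a symmetric inductive learner trained on
the other $t-1$ examples.

Fix $g\in\cF$, identified with its evaluation vector, and put
$V(\rho)=\E_{f\sim\rho}\|f-g\|^2$. Along the segment from $\hat\rho$ to the
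point mass at $g$, the function $Q$ is quadratic with leading coefficient
$\frac12\|b-g\|^2$ and has nonnegative initial slope. Hence
$Q(\hat\rho)+\frac12\|b-g\|^2\le\|g\|^2-2\langle v,g\rangle$. Since
$V(\hat\rho)=\E_{\hat\rho}\|f\|^2-\|b\|^2+\|b-g\|^2$, this rearranges to
\[
\|b-y\|^2-\|g-y\|^2\le-2\sum_i\sigma_iy_i(b_i-g_i)-\tfrac12V(\hat\rho).
\]
By Jensen's inequality, $(\hat y_i-y_i)^2\le\E[(1+\sigma_i)(b_i-y_i)^2]$. Put
$\phi_i(a)=(a-y_i)^2-2y_i(a-g_i)$, which is $5$-Lipschitz on $[-1/2,1/2]$. Then
\begin{align*}
\|\hat y-y\|^2-\|g-y\|^2
&\le\E\sup_\rho\Big[\sum_i\sigma_i\phi_i\big((f_\rho)_i\big)-\tfrac12V(\rho)\Big]
\le\E\sup_\rho\Big[5\langle\sigma,f_\rho-g\rangle-\tfrac12V(\rho)\Big]\\
&=\tfrac12\E\sup_{f\in F}\big[10\langle\sigma,f-g\rangle-\|f-g\|^2\big]
\le\tfrac t2\,r_5(t).
\end{align*}
The second inequality is Theorem~\ref{tool:contr}. The equality holds because
the expression is linear in $\rho$. The bound is valid for every $g\in\cF$.

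\step{Step 3. The upper bound.}
Take $t=N_{u,m}$, and train the learner of Step 2 on $t-1$ training examples
chosen uniformly without replacement. These examples and a uniformly random
test index form a uniformly random $t$-subset $S$ of $[n]$, in which the test
index is uniformly placed. Thus
\[
\E\cL_u(\hat f)\le\E\inf_f\cL_S(f)+\tfrac12r_5(t)
\le\E\inf_f\cL_u(f)+\tfrac12r_5(t).
\]
The last step holds because $S$ has the law of a random $t$-subset of $Z$.

If $\cF$ is convex, replacing $f$ by $g+(f-g)/60$ shows that
$r_5(t)\le3600\,r_{1/12}(t)$. This gives the factor $900$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ssl}}
\begin{proof}
(i) The supervised rate is given by \eqref{eq:ind}. Given $m$ labeled pairs and
$u-1$ unlabeled features, predict at $x$ by running the learner of
Section~\ref{sec:sep} with $x$ as the last test feature. By exchangeability,
the expected risk of this rule equals the expected test loss on an i.i.d.\ full
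sample. It is therefore at most $\inf_fR_P(f)+O(m^{-1/(p-1)}+u^{-1/p})$.

(ii) In the proof of Lemma~\ref{lem:sim}, the learner is run only on i.i.d.\
draws from the uniform law on $z_1,\dots,z_{t+1}$. That proof applies to a
semi-supervised learner if we draw its labeled examples, its unlabeled points
and one test point from this law. It gives $\cI(t)\le\eps+m/(t+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}
\begin{proof}
After an affine change of the loss, $\psi(0)=0$ and $\psi'(0)=-1$. There is
then a constant $C_\psi$ with
\begin{equation}\label{eq:psi}
-z\le\psi(z)\le-z+C_\psi z^2,\qquad z\in[-1,1].
\end{equation}

\step{Step 1. The inductive rate and the transductive lower bound.}
Empirical risk minimization and \eqref{eq:radF} give
$\cI(m)\le\cI(m,u)\lesssim m^{-1/p}$. Now use the two random curves of Step 4 in
the proof of Theorem~\ref{thm:sep}, at the first level with $d_j\ge m+1$ and
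$C_\psi\gamma_j\le1/16$. By \eqref{eq:psi}, the conditional expected loss is at
least $0$ at a new abscissa, and the loss is always at least $-1$. Thus
$\E R_P(\hat f)\ge-\gamma/4$, whereas
\[
\E R_P(\gamma\mathbf 1_U)\le-\frac\gamma2\Big(1-\frac1q\Big)+C_\psi\gamma^2
\le-\frac{3\gamma}8.
\]
Hence $\cI(m)\gtrsim m^{-1/p}$. Lemma~\ref{lem:sim}, with $t$ a sufficiently
large constant multiple of $m^{p/(p-1)}$, gives
$\cT(m,u)\gtrsim m^{-1/(p-1)}$.

\step{Step 2. The transductive learner.}
Put $k=\lfloor m/2\rfloor$, $\eps=k^{-1/(p-1)}$ and $\cK=\cK_{\eps^{3/4}}$. Let
$w$, $\eta$, $A$ and $B$ be as before. Lemma~\ref{lem:prune}(a) and $p\ge6$
give $\fR_s(\cK)\lesssim\eps^{1/4+p/8}\le\eps$ for $s\ge k$.

Let $\pi_x$ be the probability that $A$ contains an index with feature $x$. It
can be computed from the features, and
$\pi_x\ge1-e^{-kw_x}\ge\frac12\min\{1,kw_x\}$. Let $\hat f_0(x)$ be
$\min\{1,\sqrt{\eps/\pi_x}\}$ times the average label of the indices in $A$
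with feature $x$, and let it be $0$ if there are none. The learner minimizes
$\cL_B$ over $\cK\cup\{\hat f_0\}$.

Given $A$, the additional function adds at most $s^{-1/2}$ to $\fR_s$. The
argument for \eqref{eq:chain} therefore gives
\[
\E\,\cE(\hat f)\le\E\min_{f\in\cK\cup\{\hat f_0\}}\cL_n(f)
-\min_{\varphi\in\cD_p}\cL_n(\varphi)+O(\eps).
\]
It remains to show that $\E\cL_n(\hat f_0)\le\cL_n(\varphi)+O(\eps)$ for each
$\varphi=\gamma\mathbf 1_U\in\cD_p\setminus\cK$.

\step{Step 3. Compete with the discarded functions.}
Put $b_x=\min\{\pi_x,\sqrt{\eps\pi_x}\}$. Then $\E\hat f_0(x)=b_x\eta(x)$ and
$\E\hat f_0(x)^2\le\eps$. By \eqref{eq:psi},
\[
\E\cL_n(\hat f_0)-\cL_n(\varphi)
\le C_\psi\eps+\sum_xw_x\big[\varphi(x)\eta(x)-b_x\eta(x)^2\big]
\le C_\psi\eps+\sum_{x\in U}w_x\min\Big\{\gamma,\frac{\gamma^2}{4b_x}\Big\}.
\]
If $\gamma<\eps$, the last sum is at most $\eps$. Suppose that
$\eps\le\gamma\le\eps^{3/4}$. Where $kw_x\ge1$, we have $b_x\ge\sqrt\eps/2$, so
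the minimum is at most $\gamma^2/\sqrt\eps\le\eps$. Where $kw_x<1$, we have
$b_x\ge\frac12\min\{kw_x,\sqrt{\eps kw_x}\}$. Since
\[
\min\Big\{\gamma,\frac{\gamma^2}{kw_x}\Big\}
\le\frac{\gamma^{3/2}}{\sqrt{kw_x}}\le\frac{\gamma^2}{\sqrt{\eps kw_x}},
\]
the minimum in the sum is then at most $\gamma^2/\sqrt{\eps kw_x}$. By
Lemma~\ref{lem:prune}(b), these features contribute at most $2\eps$. The whole
sum is at most $3\eps$.
\end{proof}

\section{More Detailed Comparisons to Existing Works}\label{app:related}
\subsection{The Value of Unlabeled Data}
Ben-David, Lu and P\'al~\cite{blp} asked whether unlabeled data help when no
link between features and labels is assumed. The separations
in~\cite{darnstaedt,golovnev} use feature distributions on which an informed
learner does better than an uninformed one, and the idea that the features can
identify the target is already present there and in~\cite{goepfert}. Those
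results do not change the worst case over all distributions. In
Theorem~\ref{thm:sep} both learners face the same unrestricted worst case. A
distribution-free gain is known for the adversarially robust
loss~\cite{attias}, where the predictor is evaluated at perturbed points that
need not occur in the data. Our results do not conflict
with~\cite{tlp,asilis25}, which concern realizable problems. The hard
distributions in Theorem~\ref{thm:sep} are far from realizable.

Another literature uses the word \emph{transductive} for leave-one-out
prediction~\cite{asilis24,dky,dewa,qx,gq}. That model has one test point, and
it cannot be easier than induction. The separation proved here comes from a
test set much larger than the training set.

\subsection{Regression Rates and Local Complexity}
Rakhlin, Sridharan and Tsybakov~\cite{rst} proved Theorem~\ref{tool:rst}. They
also gave a class with entropy exponent $p$ whose inductive excess risk is at
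least of order $m^{-1/(p-1)}$. All three exponents $1/p$, $1/(p-1)$ and
$2/(p+2)$ thus appear in their study of inductive learning, which does not
compare learners with and without unlabeled data. The results
of~\cite{tbk,yang-tlc,yang} are upper bounds for empirical risk minimization.
They allow general losses and give exponential tails, which
Theorem~\ref{thm:local} does not. In return, Theorem~\ref{thm:local} is
two-sided and needs no Bernstein condition. Liang, Rakhlin and
Sridharan~\cite{lrs} obtained related upper and lower bounds through offset
complexities in the i.i.d.\ model.

\subsection{Provenance of the Techniques}
The inductive lower bound uses the independence property behind Shamir's secret
sharing~\cite{shamir}. The count in Lemma~\ref{lem:prune}(a) is the weighted
Johnson bound from soft-decision decoding~\cite{gs,kv}. Lemma~\ref{lem:sim}
adapts the resampling reduction from PAC learning to leave-one-out
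prediction in~\cite{asilis24}. The learner in Theorem~\ref{thm:local} combines
$Q$-aggregation~\cite{drz,lr} with the averaging over random halves used
in~\cite{mqz}. The new step in the separation is the pairing of list decoding
with the shrinkage $a_x$, which makes a single statistic control both halves of
the dichotomy on every full sample.

\section{More Discussions}
\subsection*{Limitations and future work}
The classes $\cF_p$ are built to be extremal, and we do not know whether a
polynomial gain occurs for a class in common use. We make no claim of
computational efficiency. For $2<p<4$, the bounds \eqref{eq:trans} leave open
the exact rate when $m\ll u\ll m^{1+\beta_p}$. At $\beta=1/2$,
Theorem~\ref{thm:limit} leaves room for a logarithmic gain. Finally,
Theorem~\ref{thm:limit} gives the largest gain over all classes, and it does
not compute $\cT(m,u)$ for a given class when $u\gg m$.

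\end{document}
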